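# Sharp Statistical Guarantees for $\ell_1$-Regularized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for $\ell_1$-regularized deep networks decrease as $1/\sqrt n$ in the sample size $n$ and carry extra factors in the depth or the width. We determine the optimal rate. For ReLU networks with $d$ inputs and a fixed output scale, we show that scale-regularized least squares has a squared prediction error of order at most $\sqrt{\log(1+d/\sqrt n)/n}\le\sqrt d/n^{3/4}$, uniformly over all depths and widths. For wide networks, a lower bound shows that this rate is minimax optimal up to a constant whenever $d$ is at least a fixed power of $n$. The rate $1/\sqrt n$ is therefore unavoidable exactly when $d$ is of order $\sqrt n$ or larger. We also establish $n^{-3/4}$-rates for general Lipschitz activations.

## 1 Introduction

Neural networks often have more parameters than there are samples, so useful guarantees must rest on the size of the weights rather than on their number. A common way to control this size is $\ell_1$-regularization. Taheri, Xie, and Lederer (2021) write a network as a scale $\kappa$ times a network whose weights have total $\ell_1$-norm at most one, and they penalize the scale. For $L$ hidden layers, $P$ parameters, normalized inputs, and 1-Lipschitz activations, they bound the squared prediction error by a multiple of
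$$\kappa\,(2/L)^L\sqrt{L\log(2P)}\,\frac{\log(2n)}{\sqrt n}.$$
They expect that the rate $1/\sqrt n$ cannot be improved in general and leave a proof open. Lederer (2022) derives similar bounds for layerwise constraints.

The best earlier bounds that we know for this class come from Rademacher and Gaussian complexities. With the output scale $V:=\kappa/(L+1)^{L+1}$, the results of Golowich et al. (2018) and Barron and Klusowski (2019) give the rate $V\sqrt{(L+\log d)/n}$ for ReLU networks with $d$ inputs. Nakhleh and Nowak (2026) treat further activations. The factor $\sqrt L$ can be removed at the price of a slower rate in $n$ (Golowich et al., 2018) or under additional conditions on operator norms (Sellke, 2023); see also Shamir (2026). For shallow networks of bounded variation norm, faster rates are known, but their exponents tend to $1/2$ as $d$ grows (Parhi and Nowak, 2023). In the other direction, Golestaneh et al. (2024) give a lower bound of order $\sqrt{\log(d)/n}$ for a different class, in which the first layer is constrained neuron by neuron.

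In this paper, we show that the estimator of Taheri et al., suitably tuned, satisfies a stronger guarantee. For ReLU activation and noise level $\sigma$, we obtain the rate
$$\frac{V\sigma}{\sqrt n}\sqrt{\log\Bigl(1+\frac{d\sigma}{V\sqrt n}\Bigr)}\ \le\ \frac{\sqrt{Vd}\,\sigma^{3/2}}{n^{3/4}},$$
with no further dependence on the depth or the widths. We also prove a matching lower bound, and we improve their theorem under its original assumptions on the activations.

The reason for the faster rate is that a neuron is charged for its incoming weights as well as for its outgoing ones. In shallow networks, this is known to produce an $\ell_{1/2}$-penalty on the neurons (Neyshabur et al., 2015; Pieper and Petrosyan, 2020), and Zhang and Wang (2023) use a related effect in parallel architectures. Our main task is to exploit it at arbitrary depth without losing any factors.

Section 2 contains a guarantee for general regularizers, and Section 3 contains the upper and lower bounds for $\ell_1$-regularization. Section 4 states the underlying complexity bounds. The proofs are in Section 5, and Section 6 discusses limitations.

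## 2 Scale regularization with fast rates

We first recall the framework of Taheri et al. (2021) and then give a guarantee that also covers small tuning parameters.

### 2.1 Parametrization

The data follow the model
$$y_i=g_*(x_i)+u_i\qquad\text{for }i\in\{1,\dots,n\}.$$
The inputs $x_i\in\mathbb R^d$ are fixed, except in Lemma 5. The noise variables are independent and satisfy $\mathbb E e^{su_i}\le e^{\sigma^2s^2/2}$ for all $s\in\mathbb R$. This is the sub-Gaussian assumption of Taheri et al. in a different parametrization. We write $\tau:=\sigma/\sqrt n$ and $\xi:=(u_1,\dots,u_n)/\sigma$.

The networks are
$$\kappa g_\Omega(x):=\kappa\,U^Lf^L\bigl(\cdots U^1f^1(U^0x)\bigr),$$
where $L\ge1$, $\kappa\ge0$, $\Omega=(U^L,\dots,U^0)$, $U^l\in\mathbb R^{p_{l+1}\times p_l}$, $p_0=d$, and $p_{L+1}=1$. There are $P:=\sum_lp_{l+1}p_l$ weights. The orientation $\Omega$ ranges over the unit ball $\mathcal A_h:=\{h(\Omega)\le1\}$ of a regularizer $h$.

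We identify a function $g$ with the vector $(g(x_1),\dots,g(x_n))/\sqrt n$ and denote Euclidean norms by $\|\cdot\|$. The in-sample prediction error is then $\operatorname{err}(g):=\|g-g_*\|$. We assume that $\mathcal G_h:=\{\kappa g_\Omega:\kappa\in[0,1],\,\Omega\in\mathcal A_h\}$ is a bounded subset of $\mathbb R^n$. The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

### 2.2 Estimation

For a penalty $\operatorname{pen}:[0,\infty)\to[0,\infty]$ with $\operatorname{pen}(0)=0$, let $\hat g:=\hat\kappa g_{\hat\Omega}$ for any measurable choice of
$$(\hat\kappa,\hat\Omega)\in\operatorname*{arg\,min}_{\kappa\ge0,\ \Omega\in\mathcal A_h}\Bigl\{\frac1n\sum_{i=1}^n\bigl(y_i-\kappa g_\Omega(x_i)\bigr)^2+\operatorname{pen}(\kappa)\Bigr\}.\tag{1}$$
Taheri et al. take $\operatorname{pen}(\kappa)=\lambda\kappa$ and require $\lambda$ to dominate the effective noise $z_h:=2\tau\sup_{g\in\mathcal G_h}|\langle\xi,g\rangle|$. To allow for smaller $\lambda$, we split the class into pieces and measure the noise on each piece.

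Let $w(T):=\mathbb E\sup_{z\in T}\langle\gamma,z\rangle$ be the Gaussian width of a bounded set $T$ in a Euclidean space, where $\gamma$ is standard normal. We define
$$K(T):=\inf\Bigl\{\log\sum_{i=1}^Ne^{w(T_i)}\ :\ N\ge1,\ T=T_1\cup\dots\cup T_N,\ T_i\ne\emptyset\Bigr\}.$$
This is a variant of the combination of local widths and covering numbers by which Mourtada (2023) characterizes the Wills functional. The present form passes through sums and activations without loss.

**Theorem 1 (Prediction guarantee).** *There is a numerical constant $C_0$ with the following property. Let $\Psi:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing, and unbounded, with $K(\kappa\mathcal G_h/\tau)\le\Psi(\kappa)$ for all $\kappa$. Set $\Delta:=\sup_{\kappa\ge0}\{C_0\tau^2\Psi(\kappa)-\operatorname{pen}(\kappa)\}$. Then, for every $t\in(0,1)$,*
$$\operatorname{err}^2(\hat g)\le\inf_{\kappa\ge0,\ \Omega\in\mathcal A_h}\bigl\{2\operatorname{err}^2(\kappa g_\Omega)+3\operatorname{pen}(\kappa)\bigr\}+3\Delta+3C_0\tau^2\log(2/t)$$
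*with probability at least $1-t$.*

The theorem puts no lower limit on the penalty. A small penalty is paid for through $\Delta$, and the next section shows that this price is low for $\ell_1$-regularization.

## 3 The main example: $\ell_1$-regularization

Let $h(\Omega):=\sum_{l=0}^L\|U^l\|_1$, where $\|U\|_1:=\sum_{k,j}|U_{kj}|$, and write $\mathcal A_1$ and $\mathcal G_1$ for the corresponding sets. We measure the inputs by
$$\rho:=\max_{j\le d}\Bigl(\frac1n\sum_{i=1}^nx_{ij}^2\Bigr)^{1/2}\ \le\ \|x\|_n:=\Bigl(\frac1n\sum_{i=1}^n\|x_i\|^2\Bigr)^{1/2}$$
and exclude the trivial case $\rho=0$. Our rates involve the function
$$\phi_d(\theta):=\theta\sqrt{\log(1+d/\theta)},\qquad\phi_d(0):=0.$$
The functions $\phi_d(\theta)$ and $\phi_d(\theta)/\sqrt\theta$ increase in $\theta$, the function $\phi_d(\theta)/\theta$ decreases, and
$$\sqrt{\log2}\,\min\{\theta,\sqrt{d\theta}\}\le\phi_d(\theta)\le\sqrt{d\theta}.$$

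We consider three settings of increasing generality. Each comes with a normalization $v$ and a complexity $\Phi$. In all of them, $f^l(0)=0$, and $a>0$ denotes a Lipschitz constant.

| Setting | Activations $f^l$ | $v$ | $\Phi(\theta)$ |
|---|---|---|---|
| (A) | ReLU | $\rho/(L+1)^{L+1}$ | $\phi_d(\theta)$ |
| (B) | one $a$-Lipschitz function per layer, applied coordinatewise | $a^L\rho/(L+1)^{L+1}$ | $\phi_d(\theta)+L^{3/2}\sqrt{1+\theta}$ |
| (C) | any $a$-Lipschitz maps $\mathbb R^{p_l}\to\mathbb R^{p_l}$ | $\sqrt{L+1}\,(a/L)^L\Vert x\Vert_n$ | $\phi_P(\theta)$ |

Setting (B) includes leaky ReLU, ELU, tanh, and Swish. Setting (C) is the one of Taheri et al. We define the rate
$$r(\kappa):=\tau^2\,\Phi(v\kappa/\tau).$$

**Theorem 2 (Prediction guarantee for $\ell_1$-regularization).** *There are numerical constants $c_0$ and $C$ such that, in each of the three settings and for all $n$ and $t\in(0,1)$, each of the following statements holds with probability at least $1-t$.*

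1. *Let $\kappa_0>0$, and let $\operatorname{pen}(\kappa)=\lambda\kappa$ with $\lambda=c_0r(\kappa_0)/\kappa_0$. Then*
$$\operatorname{err}^2(\hat g)\le2\inf_{\kappa\le\kappa_0,\ \Omega\in\mathcal A_1}\operatorname{err}^2(\kappa g_\Omega)+Cr(\kappa_0)+\frac{C\sigma^2\log(2/t)}n.$$
*The same bound holds for least squares under the constraint $\kappa\le\kappa_0$.*

2. *Let $\operatorname{pen}=c_0r$. Then*
$$\operatorname{err}^2(\hat g)\le\inf_{\kappa\ge0,\ \Omega\in\mathcal A_1}\bigl\{2\operatorname{err}^2(\kappa g_\Omega)+Cr(\kappa)\bigr\}+\frac{C\sigma^2\log(2/t)}n.$$

3. *Set $D:=d$ in setting (A) and $D:=P$ in setting (C). In these two settings, let $\operatorname{pen}(\kappa)=\lambda\kappa$ with $\lambda\ge c_0v\sigma\sqrt{\log(2D/t)/n}$. Then $z_h\le\lambda$ and*
$$\operatorname{err}^2(\hat g)\le\inf_{\kappa\ge0,\ \Omega\in\mathcal A_1}\bigl\{\operatorname{err}^2(\kappa g_\Omega)+2\lambda\kappa\bigr\}.$$

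The first part gives the fast rate for the original estimator. With the other quantities fixed, $r(\kappa_0)=O(n^{-3/4})$ in all three settings, and the widths do not enter in (A) and (B). The second part shows that a concave penalty attains this rate without knowledge of the scale.

The third part, in setting (C) and with $t=1/n$, implies the $\ell_1$-theorem of Taheri et al. It removes their factor $2^L$, replaces $\sqrt{\log(2P)}\log(2n)$ by $\sqrt{\log(2Pn)}$, and does not need $n$ to be large.

In settings (A) and (B), the proof also covers the layerwise regularizer $h(\Omega)=\max_l\|U^l\|_1$, with $v=\rho$ and $v=a^L\rho$, respectively. In particular, the bound on $z_h$ shows that ReLU networks with $\prod_l\|U^l\|_1\le1$ have Rademacher complexity at most $C\rho\sqrt{\log(2d)/n}$ at every depth.

Integrating the first part over $t$ gives the following.

**Corollary 3 (Parametric setting).** *Consider setting (A) with $\rho\le1$, and set $V:=\kappa_0/(L+1)^{L+1}$. If $g_*\in\kappa_0\mathcal G_1$, the estimators in the first part of Theorem 2 satisfy*
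$$\mathbb E\operatorname{err}^2(\hat g)\le C\,\frac{V\sigma}{\sqrt n}\sqrt{\log\Bigl(1+\frac{d\sigma}{V\sqrt n}\Bigr)}+\frac{C\sigma^2}n.$$

We now show that this bound is sharp.

**Theorem 4 (Minimax lower bound).** *For every integer $q\ge1$, there is a constant $c_q>0$ with the following property. Consider setting (A) with $\mathcal N(0,\sigma^2)$ noise, and set $V:=\kappa_0/(L+1)^{L+1}$ and $\theta:=V\sqrt n/\sigma$. If $\theta\le d^{2q+1}$ and $p_1\ge\sqrt{\theta/d}$, there are inputs $x_1,\dots,x_n\in\{0,1\}^d$ such that every estimator $\tilde g$ satisfies*
$$\sup_{g_*\in\kappa_0\mathcal G_1}\mathbb E\operatorname{err}^2(\tilde g)\ge c_q\min\Biggl\{V^2,\ \sigma^2,\ \frac{V\sigma}{\sqrt n}\sqrt{\log\Bigl(1+\frac{d\sigma}{V\sqrt n}\Bigr)}\Biggr\}.$$

The risks $V^2$ and $\sigma^2$ are achieved by the zero estimator and by the raw outputs. The term $\sigma^2/n$ in Corollary 3 matters only for $\theta<1$, where $V^2$ is smaller. Under the conditions of Theorem 4, the displayed minimum is thus the minimax rate for the least favorable inputs with $\rho\le1$, at every depth.

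This answers the question of Taheri et al. For fixed $V$ and $\sigma$, the rate $1/\sqrt n$ cannot be beaten if $d\gtrsim\sqrt n$, and their own estimator beats it if $d=o(\sqrt n)$.

The upper bound carries over to $\operatorname{risk}(g):=\mathbb E(g(x)-y)^2$ for a new sample $(x,y)$.

**Lemma 5 (Generalization guarantee for $\ell_1$-regularization).** *Consider setting (A) with i.i.d. inputs in $[-1,1]^d$ that are independent of the noise. If $|g_*|\le V:=\kappa_0/(L+1)^{L+1}$, then*
$$\mathbb E\sup_{\kappa\le\kappa_0,\ \Omega\in\mathcal A_1}\bigl\{\operatorname{risk}(\kappa g_\Omega)-\operatorname{risk}(g_*)-2\operatorname{err}^2(\kappa g_\Omega)\bigr\}\le CV^2\sqrt{\frac{\log(1+d/\sqrt n)}n}.$$

For fixed $V$ and $\sigma$, the constrained estimator therefore has an expected excess risk of order at most $\sqrt d/n^{3/4}$ in the parametric setting.

## 4 Further technical results

We now state the structural results behind Theorem 2. Let $\mathcal N_l$ consist of the networks with inputs $x/\rho$, hidden widths $p_1,\dots,p_l$, fixed coordinatewise 1-Lipschitz activations that vanish at zero, and weight matrices that each have $\ell_1$-norm at most one. The set $B:=\mathcal N_0$ is the absolutely convex hull of $d$ vectors of norm at most one.

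Normalizing the rows of the penultimate matrix shows that every $g\in\mathcal N_l$ has the form
$$g=\sum_{j=1}^{p_l}\alpha_jf^l(\beta_jg_j),\qquad g_j\in\mathcal N_{l-1},\quad\beta_j\ge0,\quad\sum_j|\alpha_j|\le1,\quad\sum_j\beta_j\le1.\tag{2}$$
Each $\mathcal N_l$ lies in the unit ball and satisfies $[-1,1]\mathcal N_l=\mathcal N_l$.

For ReLU activation, we replace networks by formulas. Negation and the positive part generate a set $\mathcal U$ of seven maps, which is closed under composition:
$$y\mapsto0,\qquad y\mapsto\pm y,\qquad y\mapsto\pm y_+,\qquad y\mapsto\pm(-y)_+.$$
A *formula* is an ordered binary tree whose leaves carry distinct variables and whose nodes each carry a map from $\mathcal U$. A leaf applies its map to its variable, and an inner node applies its map to the sum of its two children. Formulas act on vectors coordinatewise.

Let $\mathfrak F_m$ be the set of functions computed by formulas in $m$ variables. We define
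$$\mathcal T_M(\theta):=\Bigl\{F(z_1,\dots,z_m)\ :\ m\le M,\ F\in\mathfrak F_m,\ z_k\in\theta_kB,\ \theta_k\ge0,\ \sum_{k=1}^m\sqrt{\theta_k}\le\sqrt\theta\Bigr\}.$$

**Proposition 6 (Networks as formulas).** *For ReLU activation, $\theta\mathcal N_L\subset\mathcal T_M(\theta)$ for all $\theta\ge0$, where $M=p_1\cdots p_L$.*

Unrolling a network into a tree is a known device (Neyshabur et al., 2015). What matters here is that it preserves the $\ell_{1/2}$-budget exactly.

**Proposition 7 (Complexity of formulas).** *For all $M\ge1$ and $\theta>0$, it holds that $K(\mathcal T_M(\theta))\le C\phi_d(\theta)$.*

This is the central estimate. Its proof shortens long paths in the tree, an idea that we borrow from the parallel evaluation of arithmetic expressions (Brent, 1974).

**Proposition 8 (Complexity of neural networks).** *In each of the three settings, $\sup_{g\in\mathcal G_1}\|g\|\le v$, and $K(\theta\mathcal G_1/v)\le C\Phi(\theta)$ for all $\theta\ge0$.*

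## 5 Additional materials and proofs

### 5.1 Additional materials

We use the following published results.

**(T1)** If $\varphi$ is 1-Lipschitz, then $w(\varphi(T))\le w(T)$. A set of $N$ points in the unit ball has width at most $\sqrt{2\log N}$ (Vershynin, 2018, Chapter 7).

**(T2)** Let $\xi$ have independent coordinates with $\mathbb Ee^{s\xi_i}\le e^{s^2/2}$ for all $s$. There is a numerical constant $C_1$ such that, for bounded $T$ and $s>0$,
$$\sup_{z\in T}|\langle\xi,z\rangle|\le C_1\Bigl(w(T)+\sqrt s\,\sup_{z\in T}\|z\|\Bigr)$$
with probability at least $1-2e^{-s}$. This is Talagrand's comparison inequality (Vershynin, 2018, Section 8.6).

**(T3)** Let $G$ be convex and increasing, the $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, and the $\zeta_i$ be independent random signs. Then $\mathbb EG(\sup_{z\in T}\sum_i\zeta_i\varphi_i(z_i))\le\mathbb EG(\sup_{z\in T}\sum_i\zeta_iz_i)$ (Ledoux and Talagrand, 1991, Equation 4.20). Conditioning on absolute values gives the same for standard normal $\zeta_i$.

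**(T4)** For $1\le k\le d/4$, there are at least $e^{ck\log(1+d/k)}$ vectors in $\{0,1\}^d$ with exactly $k$ ones and pairwise Hamming distances at least $k/2$ (Massart, 2007, Lemma 4.10). For any $N\ge2$ points in $\mathbb R^d$ and $n\ge C\log N$, there is a matrix $Z\in\{\pm1\}^{n\times d}$ such that $Z/\sqrt n$ changes all squared pairwise distances by factors in $[1/2,3/2]$ (Achlioptas, 2003).

**(T5)** Under Gaussian noise, the Kullback–Leibler divergence between $g$ and $g'$ is $\|g-g'\|^2/(2\tau^2)$. The lemmas of Fano and Assouad (Tsybakov, 2009, Chapter 2) then give two lower bounds for the minimax squared error.

- For $N\ge16$ functions with squared pairwise distances in $[\delta^2,\tau^2\log(N)/2]$, it is at least $\delta^2/8$.
- For functions $g_\omega$, $\omega\in\{0,1\}^N$, such that $\|g_\omega-g_{\omega'}\|\ge\delta\|\omega-\omega'\|$ for all pairs and $\|g_\omega-g_{\omega'}\|\le\tau$ for neighbors, it is at least $cN\delta^2$.

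We also need three auxiliary lemmas.

**Lemma 9 (Calculus for $K$).** *The functional $K$ is monotone and translation invariant, and $0\le K\le w$. Moreover:*

1. *$K(\varphi(T))\le\max\{1,\Lambda\}K(T)$ if $\varphi$ is $\Lambda$-Lipschitz on $T$;*
2. *$K(S+T)$ and $K(S\times T)$ are at most $K(S)+K(T)$;*
3. *$K(T_1\cup\dots\cup T_N)\le\log N+\max_iK(T_i)$;*
4. *$K(F(T_1,\dots,T_m))\le\sum_kK(T_k)$ for every $F\in\mathfrak F_m$.*

**Lemma 10 (Offset suprema).** *Let $\xi$ be as in (T2), let $T$ be bounded, and let $t\in(0,1)$. With probability at least $1-t$,*
$$2|\langle\xi,z\rangle|\le\|z\|^2/3+C\bigl(K(T)+\log(2/t)\bigr)\qquad\text{for all }z\in T.$$

**Lemma 11 (Linear classes).** *If $B$ is the absolutely convex hull of $d$ vectors of norm at most one, then $K(\theta B)\le C\phi_d(\theta)$ for all $\theta>0$.*

The last lemma is essentially the local width bound of Bellec (2019), and we prove it by his method.

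### 5.2 Proofs

#### 5.2.1 Proof of Theorem 1

For $j\ge1$, define $\kappa_j$ by $\Psi(\kappa_j)=\Psi(0)+j$. We apply Lemma 10 to $(\kappa_j\mathcal G_h-g_*)/\tau$ at level $t2^{-j}$ and take a union bound. For any $\kappa$, the smallest $j\ge1$ with $\kappa\le\kappa_j$ satisfies $j\le\Psi(\kappa_j)\le\Psi(\kappa)+1$. Hence, for a numerical $C_0$ and with probability at least $1-t$, all $g=\kappa g_\Omega$ satisfy
$$2\tau|\langle\xi,g-g_*\rangle|\le\tfrac13\operatorname{err}^2(g)+C_0\tau^2\bigl(\Psi(\kappa)+\log(2/t)\bigr)\le\tfrac13\operatorname{err}^2(g)+\operatorname{pen}(\kappa)+E,$$
where $E:=\Delta+C_0\tau^2\log(2/t)$.

Up to a term that does not depend on the parameters, the objective in (1) is
$$\operatorname{err}^2(g)-2\tau\langle\xi,g-g_*\rangle+\operatorname{pen}(\kappa).$$
On the above event, this lies between $\frac23\operatorname{err}^2(g)-E$ and $\frac43\operatorname{err}^2(g)+2\operatorname{pen}(\kappa)+E$. Comparing the minimizer with an arbitrary parameter gives the claim. ∎

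#### 5.2.2 Proof of Theorem 2

By Proposition 8, Theorem 1 applies with $\Psi(\kappa)=C\Phi(v\kappa/\tau)$. We choose $c_0$ so large that $C_0\tau^2\Psi\le c_0r$.

*Part 1.* Since $r$ increases and $r(\kappa)/\kappa$ decreases, $c_0r(\kappa)\le c_0r(\kappa_0)+\lambda\kappa$ for all $\kappa$. Thus $\Delta\le c_0r(\kappa_0)$. Moreover, $\operatorname{pen}(\kappa)\le c_0r(\kappa_0)$ for $\kappa\le\kappa_0$. Both bounds also hold for the penalty that is zero on $[0,\kappa_0]$ and infinite elsewhere.

*Part 2.* Here $\Delta\le0$, and the claim follows directly.

*Part 3.* Set $\theta:=\sqrt{\log(2D/t)}$, so that $\phi_D(\theta)\le C\theta^2$. Lemma 10 for $\theta\mathcal G_1/v$ and Proposition 8 give $\theta z_h/(v\tau)\le C\theta^2$ with probability at least $1-t$. Hence $z_h\le\lambda$ if $c_0$ is large enough.

We conclude as Taheri et al. do. Up to a constant, the objective is $\operatorname{err}^2(g)-2\tau\langle\xi,g\rangle+\lambda\kappa$. If $z_h\le\lambda$, this lies between $\operatorname{err}^2(g)$ and $\operatorname{err}^2(g)+2\lambda\kappa$. ∎

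#### 5.2.3 Proof of Theorem 4

Set $R:=\min\{\theta^2,n,\phi_d(\theta)\}$. We have to prove the lower bound $c_q\tau^2R$. The class $\kappa_0\mathcal G_1$ contains every function
$$x\mapsto\sum_{k=1}^m\alpha_k(w_k^\top x)_+\quad\text{with}\quad m\le p_1,\quad\alpha_k\ge0,\quad\Bigl(\sum_k\alpha_k\Bigr)\Bigl(\sum_k\|w_k\|_1\Bigr)\le V.\tag{3}$$
Indeed, such a function is nonnegative, so it passes unchanged through a single neuron in each further layer. We can then rescale every layer to norm $1/(L+1)$. Below, $R_q\ge(q+1)^{q+1}$ is a sufficiently large constant that depends only on $q$.

*Case 1: $R\le R_q$.* Let all inputs be the all-ones vector. Assouad's bound with $N=1$, applied to zero and to $\min\{V,\tau\}$ times the first coordinate, gives $c\tau^2\min\{\theta^2,1\}\ge c\tau^2R/R_q$.

*Case 2: $R>R_q$ and $\theta\le d$.* One neuron suffices here, and the argument is the standard one for linear regression. Note that $d\ge\phi_d(\theta)>R_q$. Set
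$$k_0:=\frac{\theta}{8\sqrt{\log(1+d/\theta)}}\le\frac\theta6,\qquad k:=\lceil k_0\rceil\le\frac d4.$$
Then $k\log(1+d/k)\ge k_0\log(1+d/\theta)\ge R/8$ and $Rk\le\theta^2+\phi_d(\theta)k_0\le2\theta^2$.

For a small numerical $c'\le1$, (T4) provides $N$ vectors $\omega$ with $c'R\le\log N\le2c'R$. Since $R\le n$, it also provides a corresponding sign matrix $Z$. Let the inputs be the rows of $Z$ with $-1$ replaced by $0$. Define $g_\omega(x):=\eta\,\omega^\top x$ with $\eta^2:=c'\tau^2R/(2k)$.

Since $\eta k\le V$, these functions are of the form (3). The entries of $\omega-\omega'$ sum to zero, so $g_\omega-g_{\omega'}=\eta Z(\omega-\omega')/(2\sqrt n)$. The squared pairwise distances therefore lie in $[\eta^2k/16,\eta^2k]$. Fano's bound gives $c\tau^2R$.

*Case 3: $R>R_q$ and $\theta>d$.* Now $R\le\sqrt{d\theta}\le\min\{\theta,d^{q+1}\}$. In particular, $d':=d/(q+1)$ and $R':=R/2^{q+1}$ are at least one. Let $b$ be the largest power of two with $b\le\min\{d',R'\}$. Let $s$ be the largest power of two with $s\le d'$ and $s^qb\le R'$, and set $m:=s^q$. We claim that
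$$mb\ge c_qR,\qquad m\le p_1,\qquad(q+1)bm^2\le\theta.\tag{4}$$

For the first inequality, maximality gives $(2s)^qb>R'$ or $2s>d'$. In the second alternative, $mb\ge(d'/2)^q\min\{d',R'\}/2$, which suffices because $R\le d^{q+1}$.

For the other two inequalities, suppose first that $d'\le R'$. Then $b>d'/2$, so $m\le2R'/d'\le R/d\le\sqrt{\theta/d}$ and $(q+1)bm^2\le Rm\le\theta$. If instead $d'>R'$, then $b>R'/2$, so $m=1$ and $(q+1)b\le R\le\theta$.

We now construct the inputs. For a power of two $j$, stack a Hadamard matrix of order $j$ on its negative and replace $-1$ by $0$. The resulting matrix $D_j$ satisfies
$$D_j^\top D_j/(2j)=(I+\mathbf 1\mathbf 1^\top)/4\succeq I/4,$$
and exchanging zeros and ones only permutes its rows. Consider all vectors $x=(x^1,\dots,x^q,z,0,\dots,0)\in\{0,1\}^d$ in which $x^1,\dots,x^q$ are rows of $D_s$ and $z$ is a row of $D_b$. There are $n_0:=2^{q+1}mb\le n$ of them. We use each one $\lfloor n/n_0\rfloor$ times, which fills at least half of the sample, and set the other inputs to zero.

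For $\omega=(\omega_k)_{k\in\{1,\dots,s\}^q}$ with $\omega_k\in\{0,1\}^b$, define
$$g_\omega(x):=\tau b\sum_k\Bigl(\frac{\omega_k^\top z}b-\sum_{i=1}^qx^i_{k_i}\Bigr)_+=\tau\sum_k\sum_{j=1}^b\omega_{kj}\,z_j\prod_{i=1}^q(1-x^i_{k_i}).$$
The equality holds because $0\le\omega_k^\top z/b\le1$. The product of norms in (3) is at most $\tau bm\cdot m(q+1)$, which is at most $V$ by (4).

On the $n_0$ points, the Gram matrix of the $mb$ features on the right is a Kronecker product of $q+1$ matrices that each dominate $I/4$. Hence
$$\|g_\omega-g_{\omega'}\|^2\ge\tfrac12\,4^{-(q+1)}\tau^2\|\omega-\omega'\|^2.$$
The features are bounded by one, so neighbors have distance at most $\tau$. Assouad's bound and (4) finish the proof. ∎

#### 5.2.4 Proof of Lemma 5

We use offset symmetrization (Liang et al., 2015). Every $g=\kappa g_\Omega$ in the supremum is bounded by $V$ on the cube, so $Q_g:=(g-g_*)^2/(4V^2)$ takes values in $[0,1]$. Let $\mathbb P_n$ be the empirical measure of the inputs and $\mathbb P_n'$ that of an independent copy. We have
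$$\mathbb P_n'-2\mathbb P_n=\tfrac32(\mathbb P_n'-\mathbb P_n)-\tfrac12(\mathbb P_n'+\mathbb P_n).$$
By Jensen's inequality and random swaps between the two samples, the expectation in the lemma is at most
$$\frac{4V^2}n\,\mathbb E\sup_g\sum_i(3\zeta_i-1)Q_g(x_i)\le\frac{12V^2}n\,\mathbb E\sup_{z\in T}\bigl\{\langle\zeta,z\rangle-\|z\|^2/3\bigr\}.$$
Here the $\zeta_i$ are random signs, and $T$ is the set of vectors $(Q_g(x_i))_{i\le n}$.

The set $T$ is a 1-Lipschitz image of the set of vectors $(g(x_i)/V)_{i\le n}$. The latter lies in $\sqrt n\,\mathcal G_1/v$, or equals $\{0\}$ if $\rho=0$. Thus $K(T)\le C\phi_d(\sqrt n)$ by Lemma 9 and Proposition 8. Integrating Lemma 10 conditionally on the inputs gives the bound $CV^2\phi_d(\sqrt n)/n$, as claimed. ∎

#### 5.2.5 Proof of Proposition 6

We use induction on the depth. Depth zero is clear. By (2), every element of $\theta\mathcal N_l$ equals
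$$\sum_j\operatorname{sign}(\alpha_j)\bigl(\theta|\alpha_j|\beta_jg_j\bigr)_+.$$
By induction, the $j$th argument lies in $\mathcal T_{p_1\cdots p_{l-1}}(\theta|\alpha_j|\beta_j)$. We join these formulas, using separate variables for each. The Cauchy–Schwarz inequality gives $\sum_j\sqrt{\theta|\alpha_j|\beta_j}\le\sqrt\theta$. ∎

#### 5.2.6 Proof of Proposition 7

We use three elementary facts about formulas.

- There are at most $4^m7^{2m}=196^m$ formulas with $m$ leaves numbered from left to right. Hence $|\mathfrak F_m|\le196^mm!$.
- Every formula satisfies $F(0)=0$ and $\|F(z)-F(z')\|\le\sum_k\|z_k-z_k'\|$.
- Setting one of several variables to zero gives a formula in the others: we delete the leaf and compose the maps of its parent and its sibling.

*Claim 1: the bound holds for $\theta\le d$.*

By padding with zero leaves, we can assume that there are exactly $M=2^J$ leaves. We number them so that the $\theta_k$ decrease. Then $z_k\in\theta k^{-2}B$.

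For $0\le j\le J$, let $F_j\in\mathfrak F_{2^j}$ be $F$ with all variables beyond the first $2^j$ set to zero. Let $e_{F_j}$ be the corresponding unit vector in $\mathbb R^{\mathfrak F_{2^j}}$. We encode the pairs $(F,z)\in\mathfrak F_M\times\prod_k\theta k^{-2}B$ injectively by
$$\iota(F,z):=\Bigl((k^{3/4}z_k)_{k\le M},\ (\theta2^{-j}e_{F_j})_{0\le j\le J}\Bigr).$$

The Cauchy–Schwarz inequality gives
$$\|F(z)-F(z')\|\le2\Bigl(\sum_kk^{3/2}\|z_k-z_k'\|^2\Bigr)^{1/2}.$$
If $F\ne F'$ and $j$ is the first index with $F_j\ne F_j'$, then
$$\|F(z')-F'(z')\|\le2\theta\sum_{k>2^{j-1}}k^{-2}\le4\theta2^{-j},$$
while the codes have distance at least $\theta2^{-j}$. The map $\iota(F,z)\mapsto F(z)$ is therefore 6-Lipschitz.

The set of codes is a product. Lemma 9, Lemma 11, and (T1) thus yield
$$K(\mathcal T_M(\theta))\le C\sum_{k\ge1}\phi_d(\theta k^{-5/4})+6\theta\sum_{j\ge0}2^{-j}\sqrt{2\log|\mathfrak F_{2^j}|}.$$
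The second series converges because $\log|\mathfrak F_{2^j}|\le C2^j(j+1)$. In the first series, we use $\log(1+k^{5/4}d/\theta)\le\log(1+d/\theta)+\frac54\log k$. The total is at most $C\phi_d(\theta)+C\theta\le C\phi_d(\theta)$.

*Claim 2: the bound holds for $\theta>d$.*

Set $\mu:=\sqrt{\theta/d}>1$. Our strategy is to rewrite each element of $\mathcal T_M(\theta)$ as a formula with $O(\mu)$ leaves, whose values are covered by Claim 1 or by Lemma 11.

Fix such an element and a formula for it. Give leaf $k$ the mass $\sqrt{\theta_k/d}$, so that the total mass is at most $\mu$. Call a node *heavy* if the leaves of its subtree have total mass greater than one, and *light* otherwise. The value of a light node lies in $S_1:=\mathcal T_M(d)$. If the root is light, a single leaf with value in $S_1$ represents the element. We may thus assume that the root is heavy.

The heavy nodes without heavy children have disjoint subtrees, so there are at most $\mu$ of them. Consequently, there are at most $\mu$ nodes with two heavy children. Each remaining heavy node has one heavy and one light child. These nodes form at most $2\mu$ maximal paths, since each path ends directly above a node of one of the first two kinds.

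We cut each path greedily into segments whose light children have total mass at most one. Two consecutive segments then have total light mass greater than one. A path with light mass $\nu$ therefore has at most $2\nu+1$ segments. The light children have disjoint subtrees, so there are at most $4\mu$ segments in all.

A segment transforms the value $y$ that enters from below by a sequence of three operations: adding the value of a light child, negating, and taking the positive part. We claim that the result is
$$\min\bigl\{\max\{\epsilon y+A,\ A^-\},\ A^+\bigr\},\tag{5}$$
where $\epsilon\in\{\pm1\}$, $A\in S_1$, $A^-\in S_1\cup\{-\infty\}$, $A^+\in S_1\cup\{+\infty\}$, and $A^-\le A^+$ coordinatewise. To see this, start from $(\epsilon,A,A^-,A^+)=(1,0,-\infty,+\infty)$ and update as follows.

- Adding a value adds it to $A$, $A^-$, and $A^+$.
- Negation gives $(-\epsilon,-A,-A^+,-A^-)$.
- The positive part gives $(\epsilon,A,(A^-)_+,(A^+)_+)$, where $(-\infty)_+=0$.

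Each update preserves the form (5). Each of $A$, $A^-$, and $A^+$ is infinite, zero, or a formula that uses every light child of the segment at most once. The finite ones therefore lie in $S_1$.

Since $\max\{y,A^-\}=A^-+(y-A^-)_+$ and $\min\{y,A^+\}=A^+-(A^+-y)_+$, expression (5) is a formula in $y$ and at most five further leaves with values in $S_1$. We replace every segment in this way. A heavy node without heavy children is either an original leaf of mass greater than one, which we keep, or it has two light children, which we turn into leaves with values in $S_1$.

The new formula $G$ has $m\le22\mu$ leaves. Set $S_j:=dj^2B$ for $j\ge2$. An original leaf of mass $\nu>1$ has its value in $S_{\lceil\nu\rceil}$, and $\lceil\nu\rceil\le2\nu$. Our element thus lies in a set
$$G(S_{j_1},\dots,S_{j_m})\qquad\text{with }j_1+\dots+j_m\le24\mu.$$

There are at most $2^{24\mu}$ such sequences of positive integers, and at most $196^{22\mu}$ formulas for each. Moreover, $K(S_j)\le Cdj$ by Claim 1 and Lemma 11. Parts 3 and 4 of Lemma 9 now give
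$$K(\mathcal T_M(\theta))\le C\mu+Cd\mu\le C\sqrt{d\theta}\le C\phi_d(\theta).\qquad∎$$

#### 5.2.7 Proof of Proposition 8

In settings (A) and (B), induction over the layers and the inequality of arithmetic and geometric means give $\|g_\Omega\|\le a^L\rho\prod_l\|U^l\|_1\le v$, with $a=1$ for ReLU. We now treat the settings in order.

*Setting (A).* Homogeneity gives $\mathcal G_1\subset v\mathcal N_L$, and we apply Propositions 6 and 7.

*Setting (B), Step 1: global width.* We use the peeling argument of Golowich et al. (2018). By (2), $Z_l:=\sup_{g\in\mathcal N_l}\langle\gamma,g\rangle$ is at most $\sup_{g\in\mathcal N_{l-1}}|\langle\gamma,f^l(g)\rangle|$. For $s>0$, (T3) therefore gives
$$\mathbb Ee^{sZ_l}\le2\,\mathbb Ee^{sZ_{l-1}}\le\dots\le2^{l+1}d\,e^{s^2/2}.$$
Hence $w(\mathcal N_l)\le\Gamma:=\sqrt{2\log(2^{L+1}d)}$ for all $l\le L$.

*Step 2: induction over the layers.* We show that, for a large numerical constant $C_2$,
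$$K(\theta\mathcal N_l)\le\Phi_l(\theta):=C_2(1+1/L)^l\Bigl(\phi_d(\theta)+l\sqrt{\theta\Gamma\log(2L)}\Bigr).$$
Note that $\Phi_l(s\theta)\le\sqrt s\,\Phi_l(\theta)$ for $s\in[0,1]$. The case $l=0$ is Lemma 11. Let $l\ge1$. If $\theta\Gamma\le\log(2L)$, the bound $K(\theta\mathcal N_l)\le\theta\Gamma$ suffices. Otherwise, set $m:=\lceil\sqrt{\theta\Gamma/\log(2L)}\rceil$.

We order the terms in (2) so that $|\alpha_j|+\beta_j$ decreases, adding zero terms if $p_l<m$. Then $|\alpha_j|,\beta_j\le2/j$. For $j\le m$, we round $\alpha_j$ toward zero to a multiple $\bar\alpha_j$ of $1/m$, and we round $\beta_j$ up to a multiple $\bar\beta_j\le1$ of $1/(mL)$. Then $\sum_j|\bar\alpha_j|\le1$ and $\sum_j\bar\beta_j\le1+1/L$. The number of possible roundings is at most
$$2^m\binom{2m}m\binom{m(L+2)}m\le\bigl(8e(L+2)\bigr)^m.$$

Write $Q(\beta):=f^l(\beta\mathcal N_{l-1})$. The networks with a given rounding lie in
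$$\sum_{j\le m}\bar\alpha_jQ(\bar\beta_j)+\sum_{j\le m}\bigl[-\tfrac1m,\tfrac1m\bigr]Q(\bar\beta_j)+\sum_{m<j\le p_l}\bigl[-\tfrac2j,\tfrac2j\bigr]Q\bigl(\tfrac2j\bigr).$$
Since $0\in Q(\beta)$, (T1) gives $w([-s,s]Q(\beta))\le2s\beta\Gamma$. The last two sums thus have total width at most $4\Gamma/m+8\Gamma/m$.

Next, $\theta\bar\alpha_jQ(\bar\beta_j)$ is a 1-Lipschitz image of $\theta|\bar\alpha_j|\bar\beta_j\mathcal N_{l-1}$. Lemma 9 and the induction hypothesis yield
$$K(\theta\mathcal N_l)\le m\log\bigl(8e(L+2)\bigr)+\frac{12\theta\Gamma}m+\Phi_{l-1}(\theta)\sum_{j\le m}\sqrt{|\bar\alpha_j|\bar\beta_j}.$$
The first two terms are at most $C\sqrt{\theta\Gamma\log(2L)}$. The last sum is at most $1+1/L$ by the Cauchy–Schwarz inequality. This completes the induction.

*Step 3: simplification.* We deduce that
$$K(\theta\mathcal N_L)\le C\bigl(\phi_d(\theta)+L^{3/2}\sqrt\theta\bigr).\tag{6}$$
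If $\log(2d)\le L$, this follows from Step 2 and $\Gamma\log(2L)\le CL$. Otherwise, $\Gamma\le C\sqrt{\log(2d)}$. For $\theta\le\sqrt d$, we then use $K(\theta\mathcal N_L)\le\theta\Gamma\le C\phi_d(\theta)$. For $\theta>\sqrt d$, we use Step 2 and
$$L\sqrt{\Gamma\log(2L)}\le C\log^{3/2}(2d)\le Cd^{1/4}\le C\phi_d(\theta)/\sqrt\theta.$$

*Step 4: the norms of the layers.* For $\Omega\in\mathcal A_1$, let $s_l$ be the smallest positive multiple of $(L+1)^{-2}$ with $s_l\ge\|U^l\|_1$. There are at most $(L+1)^{2(L+1)}$ such sequences. Each satisfies $\sum_ls_l\le1+1/(L+1)$, and hence $\prod_ls_l\le e/(L+1)^{L+1}$.

Fix a sequence and set $b_l:=\rho a^{l-1}s_0\cdots s_{l-1}$. Then $g_\Omega/b_{L+1}$ is the network with inputs $x/\rho$, weights $U^l/s_l$, and 1-Lipschitz activations $y\mapsto f^l(b_ly)/(ab_l)$. Since $b_{L+1}\le ev$, we have $g_\Omega\in ev\mathcal N_L$ for these activations. The constant in (6) does not depend on the activations, so Lemma 9 gives
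$$K(\theta\mathcal G_1/v)\le2(L+1)\log(L+1)+C\bigl(\phi_d(\theta)+L^{3/2}\sqrt\theta\bigr)\le C\Phi(\theta).$$

*Setting (C).* We sharpen the Lipschitz bound of Taheri et al. Adding a matrix $E$ to layer $l$ alone changes $g_\Omega$ by at most $a^L\|x\|_n\|E\|_{\mathrm F}\prod_{j\ne l}\|U^j\|_1$ in norm.

Given $\Omega,\Omega'\in\mathcal A_1$, we split the segment between them into $N$ equal steps and change one layer at a time within each step. All intermediate parameters have $\ell_1$-norm at most $1+2/N$, so the products are at most $((1+2/N)/L)^L$. Letting $N\to\infty$ gives
$$\|g_\Omega-g_{\Omega'}\|\le(a/L)^L\|x\|_n\sum_{l=0}^L\|U^l-U'^l\|_{\mathrm F}\le v\|\Omega-\Omega'\|,$$
where the parameters are viewed as vectors in $\mathbb R^P$. Taking $\Omega'=0$ gives $\|g_\Omega\|\le v$. Moreover, $\theta\mathcal G_1/v$ is a 1-Lipschitz image of the $\ell_1$-ball of radius $\theta$ in $\mathbb R^P$. Lemmas 9 and 11 finish the proof. ∎

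#### 5.2.8 Proof of Lemma 9

The initial statements follow from the corresponding properties of $w$ and from the trivial cover. For Part 1, we map a cover by $\varphi$ and use (T1) together with $\sum_ie^{\Lambda w_i}\le(\sum_ie^{w_i})^\Lambda$ for $\Lambda\ge1$. For Part 2, we use the covers $(S_i+T_j)$ and $(S_i\times T_j)$, whose pieces have widths $w(S_i)+w(T_j)$. For Part 3, we join the covers. Part 4 follows from Parts 1 and 2 by induction over the tree. ∎

#### 5.2.9 Proof of Lemma 10

Set $k:=K(T)+1$ and $k':=k+\log(2/t)$. Since widths are nonnegative, $T$ has a cover by at most $e^k$ sets $T_i$ of width at most $k$. For $j\ge1$, set $R_j:=12C_1\sqrt j$ and apply (T2) to each nonempty set $T_i\cap\{\|z\|\le R_j\}$ with $s=k'+j$. The failure probabilities sum to at most $t$.

For $z\in T$, take the smallest $j\ge1$ with $\|z\|\le R_j$. Then $R_j^2\le\|z\|^2+144C_1^2$. Outside the failure event,
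$$2|\langle\xi,z\rangle|\le2C_1k+2C_1R_j\sqrt j+2C_1R_j\sqrt{k'}\le2C_1k+\frac{R_j^2}6+\frac{R_j^2}6+6C_1^2k',$$
which gives the claim. ∎

#### 5.2.10 Proof of Lemma 11

Suppose first that $\theta\le d$. Set $\ell:=\log(1+d/\theta)\ge\log2$ and $k:=\lceil\theta/\sqrt\ell\rceil$. Let $\mathcal M$ be the set of averages of $k$ vectors, each of which is zero or a signed generator of $B$. Then
$$H:=\log\binom{2d+k}k\le k\log\bigl(e(1+2\sqrt\ell\,d/\theta)\bigr)\le Ck\ell$$
and $|\mathcal M|\le e^H$. If $k=1$, we are done, because $w(\theta B)\le\theta\sqrt{2H}$. We may thus assume that $k\le2\theta/\sqrt\ell$.

By Maurey's sampling argument, every $z\in B$ is the mean of a random $\hat z\in\mathcal M$ with $\mathbb E\|\hat z-z\|^2\le1/k$. Hence $B\subset\mathcal M+2B'$, where $B':=\{z\in B:\|z\|^2\le1/k\}$. For $z\in B'$, we have $\mathbb E\|\hat z\|\le\sqrt{2/k}$, and therefore
$$\langle\gamma,z\rangle\le\sqrt{2/k}\,\max_{z'\in\mathcal M}\frac{\langle\gamma,z'\rangle}{\|z'\|},$$
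with $0/0:=0$. Thus $w(B')\le2\sqrt{H/k}$, and
$$K(\theta B)\le H+4\theta\sqrt{H/k}\le C\theta\sqrt\ell.$$

Now suppose that $\theta>d$. The volume bound for the $\ell_1$-ball in $\mathbb R^d$ shows that $\theta B$ is covered by $(1+2\theta/d)^d$ translates of $dB$. Hence
$$K(\theta B)\le d\log(1+2\theta/d)+Cd\le C\sqrt{d\theta}\le C\phi_d(\theta).\qquad∎$$

## 6 Discussion

Our results separate two regimes for $\ell_1$-regularized ReLU networks. If $d\ge V\sqrt n/\sigma$, networks of any size are, in the worst case, as hard to learn as a single neuron. For smaller $d$, the exponent of $n$ changes to $3/4$, and the hard instances use about $(V\sqrt n/(\sigma d))^{1/2}$ neurons in one layer. In both regimes, the depth enters only through $V=\kappa/(L+1)^{L+1}$. The decrease of the bounds in $L$ at fixed $\kappa$ thus reflects that the functions in the class become smaller.

Several limitations remain. The constant in Theorem 4 depends on $q$, so we do not determine the rate for fixed $d$ and $n\to\infty$, which can be faster. For narrow networks, bounds that count parameters can also be better. We do not claim that the additional dependence on $L$ in setting (B) or on $P$ in setting (C) is optimal. The fast rates have the leading constant two rather than one. Finally, the guarantees concern global minimizers, and the tuning involves the noise level and a numerical constant that we have not optimized.
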